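# Optimal parallel optimization without a known partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical bandits optimize noisy functions that are smooth only around a maximizer, relative to a given partitioning. When several partitionings or smoothness assumptions are plausible, the general method is to run one optimizer for each, which divides the budget by their number. We determine the best that can be done instead. For an *arbitrary* family of local smoothness assumptions, the minimax simple and cumulative regrets are governed by a one-round quantity that we call the haystack number. The bounds match up to constants in the assumptions and up to logarithmic factors, including the logarithm of the size of the family. The upper bound is attained by a new algorithm, APO, and rests on the fact that a bound on the near-optimality dimension is an almost convex constraint. As a consequence, we find the exact power of $N$ that must be paid to adapt to $N$ partitionings with equal-sized cells. We also obtain regret $\widetilde O(\sqrt n)$, in every dimension, for functions that have near-optimality dimension zero relative to an unknown tree of hyperplane cuts. Finally, we prove that HOO needs only local smoothness, which answers a question of Shang, Kaufmann, and Valko.

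**Keywords:** continuously-armed bandits, black-box optimization, model selection, minimax regret

## 1. Introduction

In *black-box optimization*, a learner maximizes an unknown function $f$ from $n$ noisy evaluations. The bandit approach makes two assumptions (Auer et al., 2007; Kleinberg et al., 2008; Bubeck et al., 2011). The first is that $f$ does not drop too fast around a maximizer. The second is that the near-optimal regions are small, as measured by a *near-optimality dimension* $d$. Together they give an error of order $n^{-1/(d+2)}$, up to logarithms.

Grill et al. (2015) expressed both assumptions through a hierarchical partitioning rather than a metric. Shang et al. (2019) proved that HCT (Azar et al., 2014) works under these assumptions. They also introduced GPO, a wrapper that runs one optimizer per candidate smoothness and validates the outputs. Later work removed parameters and allowed other moduli of smoothness (Bartlett et al., 2019; Li et al., 2023).

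All these guarantees refer to one partitioning, and a poor choice of it changes the exponent of the rate. The scheme of GPO can choose among $N$ partitionings, but it then divides the budget by $N$. General model selection methods for the cumulative regret also pay a power of $N$ (Agarwal et al., 2017). Better results are known under extra structure, such as zooming continuity (Bull, 2015) or a multi-index form (Sunkara and Tripathy, 2025). This leaves a basic question: *given any family of local smoothness assumptions, one of which holds, what is the smallest possible regret?*

We answer it for both notions of regret (Theorem 3). The usual way to prove a bandit lower bound is to hide a needle in a haystack (Auer et al., 2002; Kleinberg et al., 2008). We show that for local smoothness assumptions this argument is complete. Whenever it fails for a slightly relaxed family, our algorithm APO (**a**ggregated **p**arallel **o**ptimization) succeeds.

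The haystack number is related to the extended teaching dimension (Hegedűs, 1995) and to the decision-estimation coefficient (Foster et al., 2021, 2023). The general upper bounds for that coefficient carry the entropy of the function class. Here this entropy is at least polynomial in the inverse accuracy when $d>0$, even for one partitioning. Other bounds avoid it by passing to convex hulls, and so concern a larger class (Foster et al., 2022; Chen and Rakhlin, 2025; Liu et al., 2025).

Our key observation is that taking convex hulls costs only constants, once the optimal path and the optimal value are fixed. The rest of APO combines classical ideas: max-min sequential design (Chernoff, 1959), tests between convex hypotheses (Goldenshluger et al., 2015), and multiplicative weights (Cesa-Bianchi et al., 2007).

**Paper outline** Section 2 gives the assumptions and the main theorem. Section 3 describes and analyzes APO, and Section 4 proves the lower bound. Section 5 computes the price of not knowing the partitioning in two settings. Section 6 settles the question on HOO.

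## 2. Smoothness assumptions without a known partitioning

Let $\mathcal X$ be a measurable space and $f:\mathcal X\to[0,1]$ a measurable function that attains its maximum $f^\star$. In round $t$, the learner picks $x_t$ and receives $r_t=f(x_t)+\xi_t\in[0,1]$, where $\xi_t$ has mean zero given $x_t$ and the past. After $n\ge2$ rounds, it recommends a point $x(n)$. With the *gap function* $g\triangleq f^\star-f$, the simple and cumulative regrets are
$$S_n\triangleq g(x(n)),\qquad R_n\triangleq\sum_{t=1}^n g(x_t).$$
For a class $\mathcal G$ of gap functions, let $\mathcal R_2(\mathcal G,n)$ be the minimax value of $\mathbb E[S_n]$ and $\mathcal R_1(\mathcal G,n)$ that of $\mathbb E[R_n]/n$. The worst case is over functions with gap in $\mathcal G$ and over noise distributions.

### 2.1. From partitionings to models

A partitioning $\mathcal P$ is an infinite $K$-ary tree of measurable cells. Its root is $\mathcal X$, and each cell is partitioned by its children. Given $\nu>0$, $\rho\in(0,1)$, $C\ge1$, and $d\ge0$, we write $\nu_h\triangleq\nu\rho^h$. The following condition is that of Grill et al. (2015), with the constant 3 used by Shang et al. (2019).

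**Assumption 1 (local smoothness and near-optimality w.r.t. $\mathcal P$)** *There is a maximizer $x^\star$ such that, for all $h\ge0$, we have $g\le\nu_h$ on the cell $c_h$ of depth $h$ containing $x^\star$. Moreover, at most $C\rho^{-dh}$ cells of depth $h$ have $\inf g\le3\nu_h$.*

For a family $\mathfrak P$ of partitionings, $\mathcal G(\mathfrak P,C)$ denotes the gap functions that satisfy Assumption 1 for some $\mathcal P\in\mathfrak P$.

Our results cover a much wider range of assumptions. We call *size* any set function that is a supremum of measures. Volumes are sizes. So are packing numbers and the number of cells met by a set, since both are suprema of counting measures. Sizes are monotone and subadditive.

**Definition 1 (model)** *A model consists of a measurable envelope $e:\mathcal X\to[0,\infty)$ and a size $|\cdot|_u$ for each $u>0$. A measurable $g:\mathcal X\to[0,1]$ fits the model if*
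$$g\le e\qquad\text{and}\qquad|\{g\le u\}|_u\le1\quad\text{for all }u>0.$$
*It fits loosely if $g\le e$ and $|\{g\le u/5\}|_u\le3$ for all $u>0$.*

The envelope expresses local smoothness. The sizes express a near-optimality dimension, a zooming dimension, or a margin condition.

We fix a family of models, which need not be related to one another, and discard those that no function fits. Each remaining model satisfies $|\{e\le u\}|_u\le1$. We let $\mathcal G^+$ be the class of functions that loosely fit some model of the family.

**Assumption 2 ($M$ models at accuracy $\varepsilon$)** *There is a finite partition of $\mathcal X$ into measurable atoms with the following properties. In every model, $\max(e,\varepsilon)$ is constant on atoms, and for $u\ge\varepsilon$, $|S|_u$ depends only on which atoms $S$ meets. As the model varies, the pair $(\max(e,\varepsilon),(|\cdot|_u)_{u\ge\varepsilon})$ takes at most $M$ values.*

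None of our bounds depends on the number of atoms.

**Partitionings as models** To each $\mathcal P\in\mathfrak P$ and $x^\star\in\mathcal X$, we associate the envelope $e(x)\triangleq\inf\{\nu_h:x\in c_h\}$. For $u=3\nu_h$, we let $|S|_u$ be the number of cells of depth $h$ met by $S$, divided by $C\rho^{-dh}$. The other sizes are zero. Every function of $\mathcal G(\mathfrak P,C)$ fits one of these models.

If $\mathfrak P$ has $N$ elements and $3\nu_H<\varepsilon$, then Assumption 2 holds with $M=NK^H$. The atoms are given by the common refinement of the partitionings at depth $H$.

Loose fitting only changes $C$. Let $a$ be the smallest integer with $\rho^a<1/5$. A cell of depth $h\ge a$ with $\inf g\le3\nu_h$ descends from a cell of depth $h-a$ that meets $\{g\le3\nu_{h-a}/5\}$. Therefore,
$$\mathcal G^+\subset\mathcal G(\mathfrak P,3K^aC).\tag{1}$$

### 2.2. The haystack number

Throughout, $s=2$ refers to the simple regret and $s=1$ to the cumulative regret.

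**Definition 2 (haystack number)** *A haystack of value $T$ for $\mathcal G$ at accuracy $\varepsilon$ consists of a measurable $g_0:\mathcal X\to[\varepsilon,1/2]$ and a finitely supported distribution $\pi$ on the $[0,1/2]$-valued functions of $\mathcal G$, such that*
$$T\,\mathbb E_{g\sim\pi}\big[(g(x)-g_0(x))^2\big]\le g_0(x)^{2-s}\qquad\text{for all }x\in\mathcal X.\tag{2}$$
*The haystack number $\tau_s(\mathcal G,\varepsilon)$ is the supremum of these values, or zero if there is no haystack. The critical accuracy is*
$$\varepsilon_s(\mathcal G,n)\triangleq\inf\big\{\varepsilon\ge n^{-1/2}:\tau_s(\mathcal G,\varepsilon)\le n\varepsilon^{2-s}\big\}.$$

The function $g_0$ has no good point. Condition (2) says that telling a random $g$ from $g_0$ costs about $T$ evaluations if $s=2$, and about $T$ units of regret if $s=1$. Note that $\tau_s$ is nonincreasing in $\varepsilon$. Our main theorem is the following.

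**Theorem 3** *Consider any family of models that satisfies Assumption 2 at accuracy $n^{-1/2}$. Let $\mathcal G$ be any class of gap functions, each of which fits some model. For $s\in\{1,2\}$ and a numerical constant $\alpha$,*
$$\frac14\,\varepsilon_s(\mathcal G,100n)\ \le\ \mathcal R_s(\mathcal G,n)\ \le\ 12\,\varepsilon_s\!\left(\mathcal G^+,\frac{n}{\alpha\log n\,\log(Mn)}\right),$$
*where the lower bound holds whenever $\varepsilon_s(\mathcal G,100n)>n^{-1/2}$.*

For any $N$ partitionings, (1) shows that the two sides involve the same quantity. Only $C$ is multiplied by a constant, and the budget is divided by $O(\log n\log(Nn))$.

Conditioning $\pi$ on each class shows that $\tau_s(\bigcup_j\mathcal G_j,\varepsilon)\le\sum_j\tau_s(\mathcal G_j,\varepsilon)$. Running optimizers in parallel pays the right-hand side, while Theorem 3 pays the left-hand side.

## 3. Aggregated parallel optimization

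### 3.1. Description of APO

APO targets an accuracy $\varepsilon\le1/4$ that is a power of two. It evaluates one fixed representative point in each atom. We identify functions on the representatives with functions that are constant on atoms. We keep one model for each value of the pair in Assumption 2, and index these models by $i\ge1$.

The algorithm maintains an upper bound $y$ on $f^\star$ and a working accuracy $\kappa\ge\varepsilon$. It repeatedly tests whether $y-f^\star<\kappa$. For this purpose, let $\mathcal K_i$ be the closed convex hull of the $[0,1]$-valued functions $G$ on the representatives that satisfy, in model $i$,
$$G\le2\max(e_i,\kappa)\qquad\text{and}\qquad|\{G\le u\}|_u\le1\quad\text{for all }u\ge\kappa.\tag{3}$$
If $g$ fits model $i$, $y\le1$, and $0\le y-f^\star<\kappa$, then $y-f$ satisfies (3). We set
$$L\triangleq\log(2Mn^2),\qquad T\triangleq2\tau_s(\mathcal G^+,\kappa)+\kappa^{-s},\qquad \ell\triangleq\lceil150\,TL\kappa^{s-2}\rceil.$$

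Given probabilities $\pi_i>0$ and functions $G_i\in\mathcal K_i$, we define pointwise
$$\overline G\triangleq\sum_i\pi_iG_i,\qquad V\triangleq\sum_i\pi_i(G_i-\overline G)^2,\qquad G_0\triangleq\overline G+\lambda,$$
where
$$\begin{aligned}
\lambda&\triangleq(4\kappa-\overline G)_+,&\Psi&\triangleq V+\lambda^2&&\text{if }s=2,\\
\lambda&\triangleq1/(2T),&\Psi&\triangleq V+(4\kappa-\overline G)/T&&\text{if }s=1.
\end{aligned}$$
The score $\Psi(x)$ is large when the models disagree at $x$, or when they agree that $x$ is good.

For a distribution $q$ on the representatives, $\sum_xq(x)\Psi(x)$ is linear in $q$. It is convex and continuously differentiable in $(G_i)_i$. Both domains are compact and convex, so there is a saddle point at which $q$ maximizes and $(G_i)_i$ minimizes.

> **Algorithm 1: Aggregated parallel optimization (APO)**
>
> **Input:** the models, $s$, $n$, $\varepsilon$. **Initialize:** $y\leftarrow1$, $\kappa\leftarrow1/4$.
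>
> While evaluations remain, run Test$(y,\kappa)$, and then:
> 1. If it rejects, set $y\leftarrow\max(y-\kappa,0)$.
> 2. If it accepts and $\kappa>\varepsilon$, set $\kappa\leftarrow\kappa/2$.
> 3. If it was run with $\kappa=\varepsilon$, accepts, and $s=2$, stop. Return a point $x_t$ of this test, drawn with probability proportional to $\lambda_t$.

> **Algorithm 2: Test$(y,\kappa)$**
>
> **Initialize:** $W_i\leftarrow1$ for every model $i$.
>
> Repeat $\ell$ times:
> 1. Set $\pi_i\leftarrow W_i/\sum_jW_j$ and compute a saddle point $(q,(G_i)_i)$.
> 2. Evaluate $x_t\sim q$. Set $\widehat G_t\leftarrow y-r_t$ and $\lambda_t\leftarrow\lambda(x_t)$.
> 3. Set $X_i\leftarrow\frac12\big[(\widehat G_t-G_0(x_t))^2-(\widehat G_t-G_i(x_t))^2\big]$ and $W_i\leftarrow W_i(1+X_i/36)$.
> 4. If $\sum_iW_i\le n^{-2}$, **reject**.
>
> **Accept.**

### 3.2. Analysis of APO

**Theorem 4** *Let Assumption 2 hold at accuracy $\varepsilon$, and let the gap of $f$ fit some model. Put*
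$$B_s\triangleq\sum_{\kappa\in\{1/4,1/8,\dots,\varepsilon\}}\big(\tau_s(\mathcal G^+,\kappa)+\kappa^{-s}\big).$$
*There is a numerical constant $\alpha_0$ such that:*

- *with $s=2$ and $n\ge\alpha_0B_2\log(Mn)$, APO has $\mathbb E[S_n]\le5\varepsilon$;*
- *with $s=1$, APO has $\mathbb E[R_n]\le5n\varepsilon+\alpha_0B_1\log(Mn)$.*

The proof has three steps. Convex hulls barely enlarge the models. Hence a saddle point with a small score would be a haystack. Hence each round either certifies good points or decreases the total weight.

**Lemma 5 (near convexity)** *Every $G\in\mathcal K_i$ satisfies $G\le2\max(e_i,\kappa)$ and $|\{G<u/2\}|_u\le2$ for all $u\ge\kappa$.*

**Proof** The first constraint is closed and convex. Let $G=\sum_k\omega_kG^{(k)}$ be a convex combination of functions satisfying (3). These functions are nonnegative, so Markov's inequality gives
$$\mathbf 1\{G<u/2\}\le2\sum_k\omega_k\mathbf 1\{G^{(k)}\le u\}.$$
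We integrate against any of the measures that define $|\cdot|_u$ and take the supremum. The bound passes to limits because the inequality $G<u/2$ is strict and there are finitely many atoms. ■

**Lemma 6** *At a saddle point, every $x$ in the support of $q$ has $\Psi(x)>1/T$ if $s=2$, and $\Psi(x)>0$ if $s=1$.*

**Proof** Points in the support of $q$ maximize $\Psi$. If the claim fails, then $\Psi\le1/T$ everywhere for $s=2$, or $\Psi\le0$ everywhere for $s=1$. Define
$$g_0\triangleq\tfrac12\max(\overline G,4\kappa),\qquad g_i\triangleq\min\{e_i,\max(G_i/2,\kappa)\}.$$
These functions take values in $[2\kappa,1/2]$ and $[0,1/2]$ respectively.

We first check that $g_i$ loosely fits model $i$. Clearly $g_i\le e_i$. If $u/5<\kappa$, then $\{g_i\le u/5\}\subset\{e_i\le u\}$. Otherwise,
$$\{g_i\le u/5\}\subset\{e_i\le u\}\cup\{G_i<u/2\}.$$
By Lemma 5, this set has size at most 3 in both cases.

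Next, we check that $|g_i-g_0|\le|G_i-2g_0|$. Where $G_i/2>\kappa$, Lemma 5 gives $e_i\ge G_i/2$, so $g_i=G_i/2$. Elsewhere, both $g_i$ and $G_i/2$ lie in $[0,g_0/2]$, so $|g_i-g_0|\le g_0\le|G_i-2g_0|$.

If $s=2$, it follows that $\sum_i\pi_i(g_i-g_0)^2\le\Psi\le1/T$. If $s=1$, then $\Psi\le0$ forces $\overline G\ge4\kappa$. Hence $\overline G=2g_0$ and $\sum_i\pi_i(g_i-g_0)^2\le V\le2g_0/T$. In both cases, we have a haystack of value $T/2>\tau_s(\mathcal G^+,\kappa)$, which is a contradiction. ■

**Lemma 7** *Conditionally on the past, a call to Test$(y,\kappa)$ has the following properties.*

1. *If $0\le y-f^\star<\kappa$, it rejects with probability at most $n^{-2}$.*
2. *Outside an event of probability $n^{-2}$, acceptance implies that $\sum_t\lambda_t>0$ and that the $\lambda_t$-weighted mean of $y-f(x_t)$ is at most $4\kappa$ if $s=2$, and at most $5\kappa$ if $s=1$.*
3. *If $s=1$, then $\sum_t(y-r_t)\le5\ell\kappa$ at all times during the call.*

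**Proof** Let $\Delta_i\triangleq G_i-G_0$. We have $\widehat G_t\in[-1,1]$, $G_i\in[0,1]$, and $G_0\in[0,9/8]$. Evaluating functions at $x_t$,
$$X_i=\Delta_i\,\big(\widehat G_t-(G_0+G_i)/2\big),\qquad|X_i|\le3|\Delta_i|\le4.$$

*Step 1: The true model keeps its weight.* Suppose that $0\le y-f^\star<\kappa$, so that $G\triangleq y-f$ belongs to $\mathcal K_i$ for the true model $i$. The derivative of $\Psi(x)$ with respect to $G_i(x)$ is $2\pi_i\Delta_i(x)$. The optimality of $G_i$ thus gives $\mathbb E_q[\Delta_i(G-G_i)]\ge0$. Given the past,
$$\mathbb E[X_i]=\mathbb E_q[\Delta_i(G-G_i)]+\tfrac12\mathbb E_q[\Delta_i^2]\ge\tfrac12\mathbb E_q[\Delta_i^2],\qquad\mathbb E[X_i^2]\le9\,\mathbb E_q[\Delta_i^2].$$
Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, we get $\mathbb E[(1+X_i/36)^{-1}]\le1$. So $1/W_i$ is a positive supermartingale starting at 1. Rejection requires it to reach $n^2$, and Ville's inequality proves the first claim.

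*Step 2: The total weight.* In round $t$, the total weight is multiplied by $1-Y_t/36$, where
$$Y_t\triangleq-\sum_i\pi_iX_i=\tfrac12V+\lambda_t(\widehat G_t-\overline G)-\tfrac12\lambda_t^2.$$
This weight starts at $M$ or less and never falls below $n^{-2}/2$. Hence $\sum_tY_t\le36L$ at all times.

For $s=2$, we have $Y_t=\lambda_t(\widehat G_t-4\kappa)+\Psi/2$ and $\Psi\ge\lambda_t^2$. For $s=1$, the same identity holds with an extra term $-\lambda_t^2/2$. By Lemma 6,
$$Y_t\ge\lambda_t(\widehat G_t-4\kappa)+\begin{cases}\lambda_t^2/4+1/(4T)&\text{if }s=2,\\-\lambda_t^2/2&\text{if }s=1.\end{cases}\tag{4}$$
For $s=1$, we have $\lambda_t=1/(2T)\le\kappa/2$. Summing (4) gives $\sum_t\widehat G_t\le\frac{17}4\ell\kappa+72TL\le5\ell\kappa$, which is the third claim.

*Step 3: Removing the noise.* By Hoeffding's lemma, $\exp(2\sum_t\lambda_t\xi_t-\frac12\sum_t\lambda_t^2)$ is a supermartingale. Outside an event of probability $n^{-2}$, we thus have $\sum_t\lambda_t\xi_t\le\frac14\sum_t\lambda_t^2+L$ at all times. Recall that $y-f(x_t)=\widehat G_t+\xi_t$. If the test accepts, summing (4) over its $\ell$ rounds yields
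$$\sum_t\lambda_t\big(y-f(x_t)-4\kappa\big)\le\begin{cases}37L-\ell/(4T)<0&\text{if }s=2,\\37L+\frac34\ell\lambda^2\le\ell\lambda\kappa&\text{if }s=1.\end{cases}$$
This is the second claim. ■

**Proof of Theorem 4** There are at most $n$ tests. With probability at least $1-2/n$, none of the exceptional events of Lemma 7 occurs, and we work on this event.

By the first claim, $y\ge f^\star$ at all times. By the second, $y-f^\star\le5\kappa$ after any acceptance. So $y-f^\star\le10\kappa$ whenever a new value of $\kappa$ is reached, and this also holds initially. Each value of $\kappa$ therefore sees at most 10 rejections.

For $s=2$, the algorithm uses at most $11\ell$ evaluations for each $\kappa$. It finishes within the budget if $\alpha_0$ is large enough. Since $g\le y-f$, the second claim gives $\mathbb E[S_n]\le4\varepsilon+2/n\le5\varepsilon$.

For $s=1$, we use $\mathbb E[R_n]=\mathbb E\sum_t(f^\star-r_t)$ and $f^\star\le y$. By the third claim, the accepted tests with $\kappa=\varepsilon$ contribute at most $5n\varepsilon$. For each $\kappa$, there are at most 11 other tests, counting a possibly unfinished one. Each contributes at most $5\ell\kappa\le5(150TL+1)$. The exceptional event contributes at most 2. ■

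## 4. A matching lower bound

The converse is the classical change of measure, with a stopping time for the cumulative regret.

**Proposition 8** *Let $\mathcal G$ be a class of gap functions, and let $\varepsilon\ge n^{-1/2}$. If $\tau_s(\mathcal G,\varepsilon)>100n\varepsilon^{2-s}$, then $\mathcal R_s(\mathcal G,n)\ge\varepsilon/4$.*

**Proof** Take a haystack $(g_0,\pi)$ of value $T=100n\varepsilon^{2-s}\ge100\varepsilon^{-s}$. By (2) and the Cauchy-Schwarz inequality,
$$\mathbb E_\pi|g(x)-g_0(x)|\le g_0(x)/10\qquad\text{for all }x.\tag{5}$$
Let $\mathbb P_g$ be the law of the run with Bernoulli rewards of mean $3/4-g$, and let $\mathbb P_0$ be the one for $g_0$.

For $s=2$, put $\sigma\triangleq n$. For $s=1$, let $\sigma\le n$ be the first time at which $\sum_{t\le\sigma}g_0(x_t)\ge n\varepsilon$. In both cases, $\sum_{t\le\sigma}g_0(x_t)^{2-s}\le T/50$.

For Bernoulli means in $[1/4,3/4]$, the Kullback-Leibler divergence is at most $16/3$ times their squared difference. By the chain rule and (2), the laws stopped at $\sigma$ satisfy $\mathbb E_\pi\mathrm{KL}(\mathbb P_0,\mathbb P_g)\le16/150$. By Pinsker's inequality, their total variation distance is at most $1/4$ on average over $\pi$.

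Let $A_g$ be the event $\{g(x(n))\ge\varepsilon/2\}$ if $s=2$, and $\{\sum_{t\le\sigma}g(x_t)\ge n\varepsilon/2\}$ if $s=1$. For any fixed trajectory, (5) and Markov's inequality show that $A_g$ holds with $\pi$-probability at least $4/5$. Hence $\mathbb E_\pi\mathbb P_g(A_g)\ge4/5-1/4>1/2$. ■

**Proof of Theorem 3** The lower bound is Proposition 8, applied as $\varepsilon$ increases to $\varepsilon_s(\mathcal G,100n)$.

For the upper bound, let $n'\triangleq n/(\alpha\log n\log(Mn))$ and $\varepsilon'\triangleq\varepsilon_s(\mathcal G^+,n')$. Let $\varepsilon$ be the power of two in $(\varepsilon',2\varepsilon']$. If $\varepsilon>1/4$, the bound is trivial. Otherwise, monotonicity gives $B_s\le2n'\varepsilon^{2-s}\log_2(1/\varepsilon)$. For $\alpha$ large enough, $\alpha_0B_s\log(Mn)\le n\varepsilon^{2-s}$, and Theorem 4 gives $\mathcal R_s(\mathcal G,n)\le6\varepsilon$. ■

## 5. The price of not knowing the partitioning

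We now bound the haystack number in two settings, with proofs in Appendix A. Constants may depend on $\nu,\rho,C,d,K$, and the ambient dimension. The notations $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log n$.

### 5.1. Finitely many partitionings

A family is *balanced* if there is a probability measure $\mu$ under which every cell of depth $h$, in every partitioning, has measure $K^{-h}$. Let $D\triangleq\log K/\log(1/\rho)$ be the largest possible near-optimality dimension, and put
$$\gamma_s\triangleq\Big(1-\frac{d+s}{D}\Big)_+.$$

**Theorem 9** *Let $0<d\le D$ and $N\le n^{D/(D+1)}$, and let $C$ exceed a constant that depends on $\nu,\rho,K$. Taking the supremum over balanced families of at most $N$ partitionings,*
$$\sup_{\mathfrak P}\ \mathcal R_s\big(\mathcal G(\mathfrak P,C),n\big)=\widetilde\Theta\left(\Big(\frac{N^{\gamma_s}}{n}\Big)^{1/(d+2)}\right).$$

The scheme of GPO gives this rate with $N$ in place of $N^{\gamma_2}$, so it is polynomially suboptimal for balanced families. Without balance, the factor $N$ is unavoidable (Appendix A.2).

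When $d+1<D$, we have $\gamma_1>\gamma_2$. For polynomially large $N$, the optimal simple regret then cannot be derived from any cumulative regret guarantee. When $\gamma_s=0$, the partitioning is of no help, as in bandits with infinitely many unstructured arms (Carpentier and Valko, 2015).

### 5.2. All trees of hyperplane cuts

Let $\mathfrak H_p$ be the family of all binary partitionings of $[0,1]^p$ in which each cell is cut by an arbitrary hyperplane into two parts of equal volume. This family is infinite, and its cells can be arbitrarily thin and oblique.

**Theorem 10** *For every dimension $p$, every $d\ge0$, and $s\in\{1,2\}$,*
$$\mathcal R_s\big(\mathcal G(\mathfrak H_p,C),n\big)=\widetilde O\big(n^{-1/(2d+2)}\big).$$

For $d=0$, this gives a simple regret $\widetilde O(n^{-1/2})$ and a cumulative regret $\widetilde O(\sqrt n)$, as if the tree were known. We do not claim that the exponent is optimal for $d>0$.

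### 5.3. Unknown smoothness

The two upper bounds on the simple regret do not require the parameters. Let $\nu'\ge\nu$ and $\rho'\ge\rho$ be close to the true values. Compare depth $h$ with the last depth $j$ at which $\nu\rho^j\ge\nu'\rho'^h$, or with $j=0$ if there is none. The number of near-optimal cells for $(\nu',\rho')$ is then at most $K^{h-j}C\rho^{-dj}$. As observed by Grill et al. (2015), Assumption 1 thus holds for $(\nu',\rho')$ with $C'=O(C)$ and $d'=d+O(\rho'-\rho)$.

For large $n$, some point of a grid of mesh $1/\log n$ on $[0,\log n]^4$ is therefore valid and changes the rate by a constant factor. We run APO for each admissible grid point and validate the outputs, as in GPO. This divides the budget by a power of $\log n$ and adds $\widetilde O(n^{-1/2})$ to the regret. For the cumulative regret, such adaptation is impossible in general (Locatelli and Carpentier, 2018).

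## 6. HOO under local smoothness with respect to $\mathcal P$

The bound of Bubeck et al. (2011) for HOO uses a global weak Lipschitz condition. Shang et al. (2019) left open whether Assumption 1 suffices, which is what the original analysis of POO (Grill et al., 2015) needs. We show that it does. As in Lemma 7, and in the spirit of regret balancing (Abbasi-Yadkori et al., 2020), we bound the rewards actually collected without locating the points that produced them.

After $t$ rounds, let $T_v$ be the number of rounds whose path went through a node $v$ of depth $h$, and let $\widehat\mu_v$ be their mean reward. HOO sets
$$U_v\triangleq\widehat\mu_v+\sqrt{2\log t/T_v}+\nu_h,\qquad B_v\triangleq\min\Big\{U_v,\max_{v'\text{ child of }v}B_{v'}\Big\},$$
with infinite values for unvisited nodes. From the root, it follows the children with the largest $B$-value until it reaches an unvisited node. It then evaluates an arbitrary point of that cell.

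**Theorem 11** *Under Assumption 1, HOO$(\nu,\rho)$ satisfies*
$$\mathbb E[R_n]=O\big((\log n)^{1/(d+2)}n^{(d+1)/(d+2)}\big).$$

**Proof** Call round $t+1$ *bad* if some cell containing $x^\star$ has $U_v<f^\star$ after $t$ rounds. At most $t+1$ such cells have been visited, and $f\ge f^\star-\nu_h$ on the one of depth $h$. By the Azuma-Hoeffding inequality and a union bound over $T_v$, the round is bad with probability at most $(t+1)t\cdot t^{-4}$. The expected number of bad rounds is thus at most 4.

In a good round, the root has $B$-value at least $f^\star$, and $B$-values do not decrease along the selected path. Every node of that path therefore has $U_v\ge f^\star$.

Fix $H\ge1$. Let $\mathcal I$ be the set of nodes of depth $h<H$ with $\inf g\le3\nu_h$, and let $\mathcal J$ be the set of their children that are not in $\mathcal I$. At most $|\mathcal I|$ rounds end in $\mathcal I$, and every other round goes through exactly one node of $\mathcal J$.

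Fix $v\in\mathcal J$ of depth $h$, and consider the last good round through $v$, if there is one. Let $m$ be the number of earlier rounds through $v$, and let $Q$ be their total regret. Outside an event of probability $n^{-3}$, their noise terms sum to at most $\sqrt{2m\log n}$. The inequality $U_v\ge f^\star$ then gives
$$Q\le m\nu_h+\sqrt{8m\log n}\le\tfrac32m\nu_h+\frac{4\log n}{\nu_h}.$$
If $h<H$, we also have $Q\ge3m\nu_h$, so $Q\le8\log n/\nu_h$. All rounds through $v$ after the last good one are bad.

Since $\mathcal J$ has at most $KC\rho^{-dh}$ nodes of depth $h$,
$$\mathbb E[R_n]\le4+|\mathcal I|+\tfrac32n\nu_H+\sum_{h=1}^HKC\rho^{-dh}\Big(2+\frac{8\log n}{\nu_h}\Big).$$
We conclude by taking $\rho^H$ of order $(\log n/n)^{1/(d+2)}$. ■

## 7. Discussion

We characterized both minimax regrets for arbitrary families of local smoothness assumptions, down to the parametric rate. Finding the price of adaptation to a new family now amounts to bounding the haystack number, which involves no sequential decisions.

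Three limitations remain. The two bounds of Theorem 3 concern classes that differ by constants, and the haystack number of an irregular family may be sensitive to these constants. APO keeps one weight per model and solves a saddle-point problem in each round, so it is not computationally efficient for large families. Finally, we do not determine the exact exponent in Theorem 10 when $d>0$.

## Appendix A. Bounds on haystack numbers

### A.1. Preliminaries

Let $(g_0,\pi)$ be a haystack of value $T$ at accuracy $\varepsilon$, and let $H\ge1$ be the first depth with $2\nu_H\le\varepsilon$. Write $C_h\triangleq C'\rho^{-dh}$ for a constant $C'\ge1$. Suppose that each $g$ in the support of $\pi$ comes with nested sets $c_h$ such that
$$g\le\nu_h\text{ on }c_h\qquad\text{and}\qquad\mu\{g\le3\nu_h\}\le C_hK^{-h}\qquad\text{for }h\le H.\tag{6}$$
We put $E_0\triangleq\mathcal X$, $E_h\triangleq\{g_0<2\nu_h\}$ for $h\ge1$, and $\beta_h\triangleq2/(T\nu_h^s)$. Note that $E_H=\emptyset$. When bounding $T$ from above, we may assume that $\beta_H\le1/2$, since otherwise $T=O(\varepsilon^{-s})$.

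**Lemma 12** *For $h\le H$, we have $\mu(E_h)\le2C_hK^{-h}$, and $\pi(x\in c_h)\le\beta_h$ for every $x\notin E_h$.*

**Proof** The case $h=0$ is trivial. For $x\in E_h$, inequality (2) and Markov's inequality give $\pi(g(x)>3\nu_h)\le\beta_h\le1/2$. The first claim follows from (6) by Fubini's theorem.

For $x\notin E_h$, the event $x\in c_h$ implies $g(x)\le g_0(x)/2$. By (2), its probability is at most $4/(Tg_0(x)^s)\le\beta_h$. ■

### A.2. Proof of Theorem 9

**Step 1: Upper bound.** By (1) and balance, the functions of $\mathcal G^+$ satisfy (6), where $(c_h)$ is a path of one of the partitionings.

Call a cell of depth $h$ *heavy* if it is contained in $E_h$. By Lemma 12, there are at most $2NC_h$ heavy cells of depth $h$. Any other cell of that depth lies on the random path with probability at most $\beta_h$. The path therefore first stops being heavy at depth $h$ with probability at most $2KNC_{h-1}\beta_h$.

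Now draw $X$ from $\mu$ conditioned on $c_H$. Its density is $K^H\pi(x\in c_H)\le K^H\pi(x\in c_h)$. By Lemma 12,
$$\mathbb P(X\in E_{h-1}\setminus E_h)\le2K^{H-h+1}C_{h-1}\beta_h.$$

Let $j$ be the last depth with $N\le K^{H-j}$, or $j=0$ if there is none. Either the path stops being heavy at some depth $h\le j$, or $X\in E_j$. In the latter case, $X\in E_{h-1}\setminus E_h$ for some $j<h\le H$. The probabilities of these events sum to at least one, so
$$T\le4K\sum_{h=1}^H\min(N,K^{H-h})\,C_{h-1}\nu_h^{-s}.$$
With $z=K^{H-h}\ge1$, each term is of order $\min(N,z)\,z^{-(d+s)/D}\varepsilon^{-(d+s)}$, which is at most $N^{\gamma_s}\varepsilon^{-(d+s)}$. Hence
$$\tau_s(\mathcal G^+,\varepsilon)=O\big(N^{\gamma_s}\varepsilon^{-(d+s)}\log(1/\varepsilon)\big).$$
Since $\log M=O(\log n)$, Theorem 3 gives the upper bound.

**Step 2: A hard family.** We start from the $K$-adic partitioning of $[0,1)$. Let $H$ now be the last depth with $\nu_{H-1}\ge\varepsilon$, and fix $j<H$ with $N'\triangleq K^{H-j-1}\le N$. Choose a subtree of depth $j$ that has $n_h\triangleq K^{\lfloor hd/D\rfloor}$ nodes at each depth $h$. Then $\rho^{-dh}/K<n_h\le\rho^{-dh}$.

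For each of its nodes $v$ of depth $j$, let $v_h$ be the leftmost descendant of $v$ at depth $h$. Let $I_{v,1},\dots,I_{v,N'}$ be the cells of depth $H$ inside the second child of $v$. We obtain the partitioning $\mathcal P^i$ by exchanging $v_H$ and $I_{v,i}$, along with their subtrees, for every $v$. The resulting family is balanced.

For $h\le j$, let $A_h$ be the union of the chosen nodes of depth $h$. For $j<h\le H$, let $A_h\triangleq\bigcup_v(v_h\setminus v_H)$, so that $A_H=\emptyset$. Each $A_h$ meets at most $\rho^{-dh}$ cells of depth $h$ in each $\mathcal P^i$. Define $g_0\triangleq\min(1/2,\nu_h)$ on $A_h\setminus A_{h+1}$.

Let $e_{v,i}$ be the envelope associated with $\mathcal P^i$ and a point of $I_{v,i}$, and put $g_{v,i}\triangleq\min(g_0,e_{v,i})$. For all but boundedly many $h$, the set $\{g_{v,i}\le3\nu_h\}$ lies in $A_{h-a}\cup c_{h-a}$, where $A_h\triangleq\emptyset$ for $h>H$. So $g_{v,i}\in\mathcal G(\mathfrak P,C)$ once $C$ exceeds a constant.

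The function $g_{v,i}$ differs from $g_0$ only on $I_{v,i}$, where $g_0\le\nu_j$. These intervals are disjoint. The uniform distribution over $(v,i)$ thus gives a haystack of value $N'n_j\nu_j^{-s}$, which is of order
$$(N')^{1-(d+s)/D}\,\varepsilon^{-(d+s)}.$$

**Step 3: Lower bound.** Take $\varepsilon\triangleq c\,(N^{\gamma_s}/n)^{1/(d+2)}$ for a small constant $c$. If $\gamma_s=0$, we take $N'=1$. Otherwise, $N\le n^{D/(D+1)}$ implies $N\le(c/\varepsilon)^D\le K^{H-1}$, so we can take $N'>N/K$.

In both cases, the value of the haystack exceeds $100n\varepsilon^{2-s}$ when $c$ is small. Since $d>0$, we have $\varepsilon\ge n^{-1/2}$ for large $n$, and Proposition 8 applies. ■

Without balance, take $j=H-1$ and let $\mathcal P^i$ split off the $i$-th of $N$ equal subintervals of each $v$. The same construction has a value of order $N\varepsilon^{-(d+s)}$, so the lower bound holds with $N$ in place of $N^{\gamma_s}$.

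### A.3. Proof of Theorem 10

Here $K=2$ and $\mu$ is the Lebesgue measure. Let $\eta\triangleq2^{-p-3}$, and let $H_0\ge1$ be the first depth with $2\nu_{H_0}\le n^{-1/2}$.

**Step 1: Finitely many models.** We take as atoms the cubes of a regular grid of mesh $\delta$. The cubes whose closure meets the boundary of a given convex subset of $[0,1]^p$ have total volume $O(\delta)$, uniformly over convex sets. We choose $\delta$ of order $2^{-H_0}$ so that this volume is at most $\eta2^{-H_0}$.

Consider a path $(P_h)$ of a partitioning in $\mathfrak H_p$. Let $c_h$ be the union of the atoms whose closure lies in the $h$ open half-spaces that define $P_h$. For $h\le H_0$, we then have $c_h\subset P_h$ and $\mu(P_h\setminus c_h)\le\eta2^{-h}$.

The envelope of this path is $e(x)\triangleq\min\{\nu_h:h\le H_0,\ x\in c_h\}$. For $u=3\nu_h$ with $h\le H_0$, we let $|S|_u$ be the volume of the atoms met by $S$, divided by $2C\rho^{-dh}2^{-h}$. The other sizes are zero. The atoms that meet a cell of depth $h$ have volume at most $2\cdot2^{-h}$, so every function of $\mathcal G(\mathfrak H_p,C)$ fits one of these models. The functions of $\mathcal G^+$ satisfy (6) with $C'=6\cdot2^aC$ whenever $\varepsilon\ge n^{-1/2}$.

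A model is determined by the traces of $H_0$ half-spaces on the vertices of the grid. Half-spaces have VC dimension $p+1$, so Sauer's lemma gives $\log M=O(H_0^2)=O(\log^2n)$.

**Step 2: Convex sets that nearly lie in $E_h$.** We use the elementary midpoint count that is the starting point of Katz and Tao (1999). Let
$$F_h\triangleq\Big\{x:\ \mu\big\{z\in E_h:(x+z)/2\in E_h\big\}\ge2^{-h-1}\Big\}.$$
The measure inside the braces has integral at most $2^p\mu(E_h)^2$ over $x$. By Markov's inequality and Lemma 12,
$$\mu(F_h)\le2^{p+3}C_h^2\,2^{-h}.$$

Let $P$ be convex, with $\mu(P)=2^{-h}$ and $\mu(P\setminus E_h)\le2\eta2^{-h}$. For $x\in P$, the points $z\in P$ such that $z\notin E_h$ or $(x+z)/2\notin E_h$ have volume at most $(1+2^p)2\eta2^{-h}\le2^{-h-1}$. Hence $P\subset F_h$.

**Step 3: The first exit.** For the random path, let $J$ be the first depth at which $\mu(c_h\setminus E_h)>\eta2^{-h}$. Since $E_0=\mathcal X$ and $E_H=\emptyset$, we have $1\le J\le H$.

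If $J=h$, then Step 2 applies to $P_{h-1}$, so $c_h\subset F_{h-1}$. By Fubini's theorem and Lemma 12,
$$\eta2^{-h}\,\pi(J=h)\le\int_{F_{h-1}\setminus E_h}\pi(x\in c_h)\,\mathrm d\mu(x)\le2^{p+4}C_{h-1}^2\,2^{-h}\beta_h.$$
We divide by $\eta2^{-h}$ and sum over $h$, which gives
$$T\le2^{2p+8}\sum_{h=1}^HC_{h-1}^2\nu_h^{-s}=O\big(\varepsilon^{-(2d+s)}\big).$$
So $\tau_s(\mathcal G^+,\varepsilon)=O(\varepsilon^{-(2d+s)})$ for all $\varepsilon\ge n^{-1/2}$, and Theorem 3 concludes the proof. ■
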